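# On the Limits of Bandlimited Spatiotemporal Field Sampling with Slow Location- and Time-Unaware Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Salgia and Kumar studied a bandlimited field that obeys a known linear PDE and is read by a mobile sensor at unknown renewal locations and times. They gave an $O(1/n)$ mean squared error bound for about $n$ noisy readings taken in unit time. This work asks how slowly the sensor may move. The PDE, the bandwidth and the positive noise level are fixed. The pass has a known nominal duration $T$, between a large constant and $n$, and its total elapsed time is reported.

For every non-static equation in this class we give an explicit exponent $\gamma$ such that the minimax error tends to zero exactly when $T^\gamma=o(n)$. Apart from one arithmetic case, the minimax error has order $\min\{1,T^\gamma/n\}$. For undamped fields, $\gamma<2$ exactly when the wavenumbers sharing each nonzero temporal frequency form a Sidon set. The wave equation has $\gamma=3/2$, so the pass may last $o(n^{2/3})$. For that equation every linear estimator, including that of Salgia and Kumar, requires $T=o(\sqrt n)$. So does every estimator that ignores the elapsed time.

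## I. Introduction

An inexpensive mobile sensor may record neither where nor when it takes its readings. Salgia and Kumar [1] estimate an evolving field from such a record by placing the readings on a uniform space-time grid and applying least squares. Their mean time between samples is $1/n$, so a pass lasts about one unit of time. They nevertheless regard the duration as variable, warn that a long pass can spoil the estimate, and assume that the total elapsed time is known. How the best possible error depends on the duration is not determined there.

We let the mean time between samples be $T/n$. The sampling times then drift from the grid by about $T/\sqrt n$. This suggests an error of $T^2/n$ for oscillating fields, and failure at $T\approx\sqrt n$, where the phase is lost. The prediction is right for some equations, but it can be beaten for many, including the wave equation.

To state the main result, write the field as $\sum_r A_r(x)e^{rt}$. Let $K_r$ be the set of wavenumbers that the PDE allows in $A_r$, and let $\nu_r=|K_r|$. A set of integers is *Sidon* if its nonzero differences are all distinct. For $r\ne0$ put

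$$
\gamma(r)=\begin{cases}2\nu_r-1,&\Re r<0,\\ 2-1/\nu_r,&\Re r=0\text{ and }K_r\text{ is Sidon},\\ 2,&\Re r=0\text{ and }K_r\text{ is not Sidon},\end{cases}
\qquad \gamma=\max_{r\neq0}\gamma(r). \tag{1}
$$

In the model of Section II, with $T$ between a large constant and $n$, we prove the following.

1. The minimax error tends to zero if and only if $T^\gamma/n\to0$.
2. Its order is $\min\{1,T^\gamma/n\}$, with no logarithmic factor. The only possible exception occurs when every maximizing $r$ is undamped and has a non-Sidon $K_r$ with no three-term arithmetic progression.
3. Suppose some undamped $r\neq0$ has $\nu_r\ge2$. Then an estimator that is uniformly consistent for $T\ge\sqrt n$ must be nonlinear and must use the elapsed time.

The idea is that clock drift scrambles the phase of an undamped envelope $A_r$ but preserves its modulus. For a Sidon spectrum, the modulus determines the envelope up to a constant phase and a finite ambiguity. The elapsed time reveals the winding number, which removes the ambiguity, and the start of the pass fixes the constant phase. The main difficulty is to make this stable for envelopes that vanish or nearly vanish.

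*Prior Art*: The renewal model for static fields is due to Kumar [2]. Related work treats correlated spacings [3], planar fields [4] and distribution learning [5]. Time-varying fields observed along known paths are studied in [6], [7]. Cramér–Rao bounds are available for independent sampling jitter [8] and for a drifting oscillator whose unwrapped phase is observed [9]. Elhami et al. [10] study ambiguities caused by warped sampling positions, which is also the theme of our lower bounds.

The usefulness of distinct differences in phase retrieval is known; see Ranieri et al. [11] and Christ, Pineau and Taylor [12]. The algebra that recovers products of Fourier coefficients from a modulus is taken from that literature. Fitting under constraints at many scales is in the spirit of Davies and Kovac [13], and the two-point method is Le Cam's [14]. To our knowledge, the exponents (1), the estimator that attains them, and the separations in item 3 are new.

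*Notation*: We write $j=\sqrt{-1}$ and $\|\cdot\|$ for the $L^2[0,1]$ norm. For an interval $I$, let $|P|_I=\sup_I|P|$ and $\operatorname{osc}_I\psi=\sup_I\psi-\inf_I\psi$. The space $V_K$ is the complex span of $e^{j2\pi kx}$, $k\in K$. The constants $c,C,T_*$, and those implied by $\lesssim$ and $\asymp$, depend only on the PDE and on the parameters $b,\lambda,\mu,\sigma$ below.

## II. Field, Sampling and Noise Model, Distortion Criteria

### A. Field Model

Fix a bandwidth $b$ and an equation $p(\partial_t)g=q(\partial_x)g$, where $p,q$ are real polynomials and $p$ is nonconstant. Define

$$K_r=\{k\in\mathbb Z:|k|\le b,\ q(j2\pi k)=p(r)\},\qquad \mathcal R=\{r:K_r\neq\emptyset\}.$$

As in [1], all $r\in\mathcal R$ satisfy $\Re r\le0$. We exclude the static case $\mathcal R=\{0\}$. The fields are the real functions

$$g(x,t)=\sum_{r\in\mathcal R}A_r(x)e^{rt},\qquad A_r\in V_{K_r},\qquad |g(x,t)|\le1\ \text{ for }t\ge0 .$$

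Polynomial factors in $t$ arising from repeated roots are excluded, also as in [1]. By equivalence of norms, $\|A_r\|\le a_0$ for a constant $a_0$. Hence the first and second derivatives of $g$ are uniformly bounded for $t\ge0$.

### B. Distortion Criteria

The distortion of an estimate $\hat G$ is $\mathbb E\|\hat G-g(\cdot,0)\|^2$. Its worst case is taken over all fields and all sampling and noise laws allowed below. The infimum of this worst case over estimators is denoted by $\mathcal D^*(n,T)$.

### C. Sampling Model

The integer $n$ and the number $T$ are known, with $T_*\le T\le n$ for a sufficiently large constant $T_*$. The spacings $X_i$ and $N_i$ form two independent i.i.d. sequences with unknown laws satisfying

$$0<X_i\le\lambda/n,\quad \mathbb EX_i=1/n,\qquad 0<N_i\le\mu h,\quad \mathbb EN_i=h:=T/n,$$

where $\lambda,\mu>1$. Their partial sums are $S_i$ and $T_i$, with $S_0=T_0=0$. The number of readings is $M=\max\{i:S_i\le1\}$.

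The sensor also reports a number $T_{\rm end}$ with $|T_{\rm end}-T_M|\le1/\max_{r\in\mathcal R}|r|$. The duration reported in [1] lies in $[T_M,T_{M+1})$, so it meets this requirement when $h$ is small. Our lower bounds hold even when $T_{\rm end}=T_M$.

### D. Measurement Noise Model

The readings are $Y_i=g(S_i,T_i)+W_i$ for $1\le i\le M$. The $W_i$ are i.i.d. and independent of the spacings. They have mean zero and variance at most $\sigma^2$, where $\sigma>0$. No higher moment is assumed.

## III. Field Estimation from the Obtained Samples

The zero estimate has bounded distortion. We may therefore assume in this section that $T^\gamma/n$ is below a small constant. Since $\gamma\ge1$, so is $h$.

For the analysis, continue the readings beyond $M$ using the periodicity of $g$. We estimate each $A_r$ separately and put $\hat G=\sum_r\hat A_r$. If a reading needed for $\hat A_r$ has index above $M$, we set $\hat A_r=0$.

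The first three lemmas are proved in Appendix A.

**Lemma 1.** *Fix a set $K$ of $\nu$ integers. Let $P\in V_K$, let $I$ be an interval of length $u\le1$, and let $3I$ be its concentric triple.*

*(a) $|P|_I\gtrsim u^{\nu-1}\|P\|$, $\ |P'|_I\lesssim|P|_I/u$, and $|P|_{3I}\lesssim|P|_I$.*

*(b) If $\nu\ge2$, the set $\{x\in[0,1]:|P(x)|<y\|P\|\}$ has measure $\lesssim y^{1/(\nu-1)}$.*

*(c) Suppose a uniform grid meets $I$ in $N$ points, with $N$ sufficiently large. Then least squares fitting by $V_K$ on these points has a unique solution. In a basis bounded by $C$ on $I$, its coordinates are linear forms in the data with coefficients $O(1/N)$.*

Let $L=\lceil1/h\rceil$, so that $L$ readings span about one unit of time. Let $\mathcal F_i$ be generated by the spacings and noise variables up to index $i$.

**Lemma 2.** *For $r\in\mathcal R$ and $0\le m<\nu_r$ there are known weights $w_1,\dots,w_L$ such that, for every $i\ge0$,*

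$$\sum_{l=1}^Lw_lY_{i+l}=T^{-m}e^{rT_i}A_r^{(m)}(S_i)+E,\qquad \big|\mathbb E[E\mid\mathcal F_i]\big|\lesssim h,\quad \mathbb E\big[|E|^2\mid\mathcal F_i\big]\lesssim h .$$

Now let $r=j\omega$ with $\omega$ real, and drop the subscript $r$. Take the weights for $m=0$. On the grid $\mathcal X=\{0,L/n,2L/n,\dots\}$, whose spacing lies in $[1/T,2/T]$, form

$$Z(x)=e^{-j\omega Tx}\sum_lw_lY_{nx+l}=e^{j\phi(x)}A(S_{nx})+E(x),\qquad \phi(x)=\omega(T_{nx}-Tx). \tag{2}$$

Extend the phase drift $\phi$ linearly between grid points. Let $\hat A_I$ be the least squares fit of $Z$ on $\mathcal X\cap I$ by $V_K$. Let $\hat\Phi$ be the fit of $|Z|^2$ on $\mathcal X\cap[0,\frac12]$ by $V_{K-K}$.

**Lemma 3.** *If $I=[x,x+u]\subset[0,1]$ and $Tu$ is sufficiently large, then*

$$|\hat A_I-e^{j\phi(x)}A|_I\lesssim|A|_I\operatorname{osc}_I\phi+\zeta_I,$$

*where*

$$\mathbb E\zeta_I^2\lesssim\frac1{nu}+h^2,\qquad \mathbb E(\operatorname{osc}_I\phi)^{10}\lesssim\Big(\frac{\omega^2T^2u}n\Big)^5 .$$

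*Moreover, $\big|\hat\Phi-|A|^2\big|_{[0,1]}\le\|A\|\xi_1+\xi_2$, where $\xi_1,\xi_2\geq0$, $\mathbb E\xi_1^2\lesssim1/n+h^2$ and $\mathbb E\xi_2\lesssim h$.*

The estimate of $A_r$ is defined in three cases.

**Case 1: $\Re r<0$, or $r\ne0$ and $\nu_r=1$.** Use Lemma 2 with $i=0$ to estimate $A_r^{(m)}(0)$ for $m<\nu_r$. Let $\hat A_r$ be the element of $V_{K_r}$ with these derivatives.

**Case 2: $r=0$, or $\Re r=0$ and $K_r$ is not Sidon.** Take $\hat A_r=\hat A_{[0,1/2]}$.

**Case 3: $r=j\omega\neq0$, and $K$ is Sidon with $\nu\ge2$.** Put

$$\ell=T^{-1/\nu},\qquad u_0=T^{-7/10},\qquad B(u)=\ell^{\nu-1}(\ell/u)^3 .$$

A *window* is an interval obtained from $[0,1-u_0]$ by repeated bisection whose length lies in $[u_0,\ell]$. A window $I$ of length $u$ is *quiet* for $P$ if $|P|_I<\|P\|B(u)$. Thus long windows are quiet only where $P$ is small.

A *candidate* is a pair $(P,\psi)$ with $P\in V_K$ and $\|P\|\le a_0$. The function $\psi:[0,1-u_0]\to\mathbb R$ is continuous and linear between grid points, with $\psi(0)=0$ and $|\psi'|\le|\omega|\mu T$. The true pair $(A,\phi)$ is a candidate. The *misfit* of a candidate is the least $\tau\ge0$ for which the following hold.

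- **(F1)** $\big|\hat\Phi-|P|^2\big|_{[0,1]}\le\ell^{\nu-1}(\tau\|P\|+\tau^2)$.
- **(F2)** On each window $I=[x,x+u]$ quiet for $P$, we have $\operatorname{osc}_I\psi\le\tau$ and $|\hat A_I-e^{j\psi(x)}P|_I\le\tau B(u)$.
- **(F3)** $|\psi(1-u_0)-\omega(T_{\rm end}-Mh)|\le1+\tau$.

Let $\hat A_r$ be the first component of a candidate of least misfit. The candidates form a compact finite-dimensional set. Since quietness is an open condition, the misfit is jointly lower semicontinuous in the candidate and the data. A minimizer therefore exists and can be chosen measurably. We make no claim about the cost of computing it.

The central fact is deterministic and is proved in Appendix B.

**Lemma 4.** *If candidates $(P,\psi)$ and $(Q,\chi)$ both have misfit at most $\tau$, then $\|P-Q\|\lesssim\tau$.*

**Theorem 1.** *In the model of Section II, $\mathcal D^*(n,T)\le C\min\{1,T^\gamma/n\}$.*

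*Proof.* We first work with the continued readings. In Case 1, Lemma 2 gives mean squared error $\lesssim T^{2\nu_r-2}h=T^{\gamma(r)}/n$. In Case 2, Lemmas 1(a) and 3 give error $\lesssim1/n+h^2+\omega^2T^2/n\lesssim T^\gamma/n$.

In Case 3 put $\delta^2=T^{2-1/\nu}/n\le1$. Then

$$T^2\ell/n=\delta^2,\qquad 1/(n\ell)=\delta^2\ell^{2\nu-2},\qquad h=\delta^2\ell^{\nu-1}. \tag{3}$$

By Lemma 4, it suffices to show that the misfit $\tau_*$ of the true pair satisfies $\mathbb E\tau_*^2\lesssim\delta^2$. Lemma 3 gives

$$\tau_*\lesssim\frac{\xi_1}{\ell^{\nu-1}}+\sqrt{\frac{\xi_2}{\ell^{\nu-1}}}+\max_I\operatorname{osc}_I\phi+\max_I\frac{\zeta_I}{B(|I|)}+\big|\phi(1-u_0)-\omega(T_M-Mh)\big|,$$

where $I$ ranges over the windows quiet for $A$. The first two terms have second moment $\lesssim\delta^2$ by (3).

By Lemma 1(b), the number of quiet windows of length $u$ is $\lesssim B(u)^{1/(\nu-1)}/u\le(\ell/u)^4$. The lengths $u\le\ell$ form a geometric sequence. Bounding maxima by sums, we get

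$$\mathbb E\max_I(\operatorname{osc}_I\phi)^{10}\lesssim\sum_u(\ell/u)^4\,\delta^{10}(u/\ell)^5\lesssim\delta^{10},$$

$$\mathbb E\max_I\frac{\zeta_I^2}{B(|I|)^2}\lesssim\sum_u(\ell/u)^4\,\delta^2(\ell/u)(u/\ell)^6\lesssim\delta^2 .$$

For the last term, condition on $M$, which is independent of the $N_i$. The term is then the modulus of a combination, with bounded coefficients, of at most $|M-n|+nu_0+2L$ of the variables $N_i-h$. Hoeffding's inequality gives $\mathbb E|M-n|\lesssim\sqrt n$. The second moment is therefore $\lesssim h^2n\ell=\delta^2$.

It remains to account for missing readings. Cases 1 and 2 use indices up to $3n/4$, and Case 3 uses indices up to $n(1-u_0/2)$. In Case 3 we have $T\le n^{2/3}$, so $nu_0^2\ge n^{1/15}$. By Hoeffding's inequality, a needed reading is missing with probability at most $\exp(-cn^{1/15})$. The error in that envelope is then at most $a_0$, which adds $O(1/n)$ to the distortion. Summing over $r$ completes the proof. ∎

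The estimate of Case 2 is linear, ignores $T_{\rm end}$, and can be used for any undamped $r$. Using it in place of Case 3 gives distortion $\lesssim\min\{1,T^{\max(\gamma,2)}/n\}$.

## IV. Lower Bounds on the Distortion

All lower bounds use one admissible law. Take $X_i=1/n$, so that $M=n$ and the locations are known. Take Gaussian noise of variance $\sigma^2$, and let $T_{\rm end}=T_n$. Finally let $N_i=h\eta_i$, where $\eta_i$ has a density $f$ of mean one such that $\sqrt f$ is smooth and compactly supported in $(\frac12,\mu)$.

The affinity of densities $p_0,p_1$ is $\mathcal A=\int\sqrt{p_0p_1}$. It cannot decrease when the data are replaced by a function of them, and $\int\min(p_0,p_1)\ge\mathcal A^2/2$ [14, Sec. 2.4]. Consequently, if the laws under two fields $g_0,g_1$ have affinity $\mathcal A$, every estimate has distortion at least

$$\tfrac18\,\mathcal A^2\,\|g_0(\cdot,0)-g_1(\cdot,0)\|^2 \tag{4}$$

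at one of them.

**Lemma 5.** *Let $r=j\omega\in\mathcal R\setminus\{0\}$ with $\omega$ real, and let $P,Q\in V_{K_r}$ be bounded by one. Let $\psi:[0,1]\to\mathbb R$ be Lipschitz, with $\psi(0)=0$ and $|\psi'|\le cT$ for a small constant $c$. Put*

$$\mathcal E=\frac n{T^2}\int_0^1\psi'^2+\sum_{i=1}^n\big|P(i/n)-e^{j\psi(i/n)}Q(i/n)\big|^2 .$$

*If $\psi(1)=0$, every estimator has worst-case distortion $\gtrsim e^{-C\mathcal E}\|\Re(P-Q)\|^2$. For estimators that ignore $T_{\rm end}$, the condition $\psi(1)=0$ is not needed.*

*Proof.* Compare the fields $\Re(Pe^{j\omega t})$ and $\Re(Qe^{j\omega t})$. Define $\tilde T_i=T_i$ under the first and $\tilde T_i=T_i-\psi(i/n)/\omega$ under the second. Under either hypothesis of the lemma, the data used are the same function of $(\tilde T,Y)$ for both fields.

The normalized increments of $\tilde T$ are independent. Their two laws are translates by

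$$y_i=\frac{\psi(i/n)-\psi((i-1)/n)}{\omega h}.$$

These shifts are small, and $\sum y_i^2\lesssim(n/T^2)\int\psi'^2$. Since $\sqrt f$ is smooth, the affinity of $f$ and its translate by a small $y$ is at least $e^{-Cy^2}$.

Given $\tilde T$, the readings are independent Gaussians. Their means under the two fields differ by at most $|P-e^{j\psi}Q|$ at $i/n$. Two such Gaussians with means at distance $d$ have affinity $e^{-d^2/(8\sigma^2)}$. The joint affinity is thus at least $e^{-C\mathcal E}$, and (4) applies. ∎

**Theorem 2.** *In the model of Section II, let $r\in\mathcal R\setminus\{0\}$ and $\nu=\nu_r$.*

*(i) If $\Re r<0$, then $\mathcal D^*\gtrsim\min\{1,T^{2\nu-1}/n\}$.*

*(ii) If $\Re r=0$, then $\mathcal D^*\gtrsim\min\{1,T^{2-1/\nu}/n\}$.*

*(iii) If $\Re r=0$ and $K_r$ is not Sidon, then $\mathcal D^*\gtrsim e^{-Cn/T^2}$. If in addition $K_r$ contains a three-term arithmetic progression, then $\mathcal D^*\gtrsim\min\{1,T^2/n\}$.*

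*Proof.* Choose a nonzero $U\in V_{K_r}$ that vanishes to order $\nu-1$ at $0$, and hence at $1$. Multiply it by a constant so that $|U|\le1$ and neither $\Re U$ nor $\Im U$ is identically zero.

(i) Compare the fields $0$ and $\theta\,\Re(Ue^{rt})$, and reveal all sampling times. Since $T_i\ge ih/2$, the squared differences of the means sum to at most

$$C\theta^2\sum_{i\ge1}(i/n)^{2\nu-2}e^{-|\Re r|ih}\lesssim\theta^2n/T^{2\nu-1}.$$

Take $\theta^2=\min\{1,T^{2\nu-1}/n\}$ and use (4).

(ii) With $\ell=T^{-1/\nu}$, take

$$P=e^{j\theta/2}U,\qquad Q=e^{-j\theta/2}U,\qquad\psi(x)=\theta\min\{1,\,x/\ell,\,(1-x)/\ell\}.$$

Then $P=e^{j\psi}Q$ on $[\ell,1-\ell]$, and elsewhere their difference is $O(\theta\ell^{\nu-1})$. Since $n\ell\ge1$,

$$\mathcal E\lesssim\theta^2\Big(\frac n{T^2\ell}+n\ell^{2\nu-1}\Big)=\frac{2\theta^2n}{T^{2-1/\nu}}.$$

Also $\Re(P-Q)=-2\sin(\theta/2)\,\Im U$. Apply Lemma 5 with $\theta^2=c\min\{1,T^{2-1/\nu}/n\}$ and $c$ small.

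(iii) There are $k_1<k_2\le k_3<k_4$ in $K_r$ with $k_1+k_4=k_2+k_3$. Put $\alpha=\pi(k_3-k_2)$ and $\beta=\pi(k_4-k_1)$. For $0<\theta\le1$ define

$$H(x)=\cos\alpha x+j\theta(\cos\beta x-\cos\alpha x),$$

$$P=\tfrac z3e^{j\pi(k_1+k_4)x}H,\qquad Q=\tfrac z3e^{j\pi(k_1+k_4)x}\bar H .$$

Both lie in $V_{K_r}$. A fixed $z$ of modulus one can be chosen so that $\|\Re(P-Q)\|\asymp\theta$.

The functions $H$ and $\bar H$ have the same real zeros, with the same multiplicities. So $H/\bar H$ extends to a smooth function of modulus one on $\mathbb R$. It is even and equals $1$ at $0$. It has period one, because $\alpha/\pi$ and $\beta/\pi$ have the same parity.

Hence $H/\bar H=e^{j\psi}$ with $\psi$ smooth and even, and $\psi(0)=0$. The difference $\psi(x+1)-\psi(x)$ is constant and vanishes at $x=-\frac12$, so $\psi(1)=0$. Moreover $P=e^{j\psi}Q$ everywhere.

With $\theta=1$ we have $\mathcal E\lesssim n/T^2$, which proves the first claim. For a progression, take $k_2=k_3$. Then $\psi=2\arctan(\theta(\cos\beta x-1))$ and $\mathcal E\lesssim\theta^2n/T^2$. Choose $\theta^2=\min\{1,T^2/n\}$. ∎

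Theorems 1 and 2 together prove items 1 and 2 of the Introduction. The next theorem proves item 3. Call an estimator *linear* if $\hat G=\sum_iv_iY_i$, where the $v_i\in L^2[0,1]$ may depend measurably on $n,T,M$ and $T_{\rm end}$. The estimator of [1] has this form.

**Theorem 3.** *In the model of Section II, suppose some undamped $r=j\omega\ne0$ has $\nu_r\ge2$.*

*(a) Every linear estimator has worst-case distortion $\gtrsim\min\{1,T^2/n\}$.*

*(b) Every estimator that ignores $T_{\rm end}$ has worst-case distortion $\gtrsim e^{-Cn/T^2}$.*

*Proof.* Fix distinct $k,k'\in K_r$.

(a) Let the worst-case distortion $\mathcal D$ be finite, and let $w_i$ be the $k$th Fourier coefficient of $v_i$. The zero field shows that $\mathbb E\sum|w_i|^2<\infty$. For $l\in\{k,k'\}$ put

$$\Lambda_l=\sum_iw_i\,e^{j2\pi li/n+j\omega T_i}.$$

Apply the estimator to the real and imaginary parts of $e^{j2\pi lx+j\omega t}$. Independent centred noise only increases the error, so

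$$\mathbb E|\Lambda_k-1|^2\le4\mathcal D,\qquad\mathbb E|\Lambda_{k'}|^2\le4\mathcal D .$$

Define $c_1,\dots,c_n$ by $c_1+\dots+c_i=e^{j2\pi(k'-k)i/n}-1$. Then $\sum c_i=0$ and $\sum|c_i|^2\lesssim1/n$. Moving $(\eta_1,\dots,\eta_n)$ along the real or imaginary part of $(c_i)$ leaves $T_{\rm end}$ fixed, and hence leaves every $w_i$ fixed. Integration by parts along these lines gives

$$-\mathbb E\Big[(\Lambda_k-1)\sum_ic_i\frac{f'}{f}(\eta_i)\Big]=j\omega h\,\mathbb E[\Lambda_{k'}-\Lambda_k].$$

The variables $(f'/f)(\eta_i)$ are independent and centred, with finite variance. By Cauchy–Schwarz, $|\omega|h(1-4\sqrt{\mathcal D})\lesssim\sqrt{\mathcal D/n}$. Thus $\mathcal D\gtrsim\min\{1,nh^2\}$, and $nh^2=T^2/n$.

(b) Apply Lemma 5 with $P=ze^{j2\pi kx}$, $Q=ze^{j2\pi k'x}$ and $\psi=2\pi(k-k')x$. Here $|z|=1$ is chosen so that $\Re(P-Q)\not\equiv0$. ∎

## V. Examples

The table lists the order of $\mathcal D^*$, truncated at one, for $b\ge1$.

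| Equation | Deciding set $K_r$ | Minimax distortion | Consistent exactly when |
|---|---|---|---|
| $g_t=g_{xx}-g_x$ | $\{1\}$, damped | $T/n$ | $T=o(n)$ |
| $g_{tt}=g_{xx}$ | $\{-1,1\}$ | $T^{3/2}/n$ | $T=o(n^{2/3})$ |
| $g_t=g_{xxx}+28\pi^2g_x$, with $b=3$ | $\{-3,1,2\}$ | $T^{5/3}/n$ | $T=o(n^{3/5})$ |
| $g_{tt}+g=-g_{xxxx}-4\pi^2g_{xx}$ | $\{-1,0,1\}$ | $T^2/n$ | $T=o(n^{1/2})$ |
| $g_t=g_{xx}$ | $\{-1,1\}$, damped | $T^3/n$ | $T=o(n^{1/3})$ |

All three equations simulated in [1] behave like the last row. For the wave equation, the hard field in Theorem 2(ii) is a standing wave with nodes at both ends of the pass. At $T=\sqrt n$ the wave equation has minimax distortion of order $n^{-1/4}$, while the worst-case distortion of linear estimators stays bounded away from zero.

Every exponent $2-1/\nu$ occurs. Take a Sidon set $K$ of $\nu$ positive integers, $b=\max K$ and $p(z)=z$. By interpolation, choose an odd real polynomial $q$ with $q(j2\pi k)=j$ for $k\in K$, and $q(j2\pi k)=j(k+1)$ for the other $k\in\{1,\dots,b\}$.

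## VI. Conclusions

The threshold on the duration of a pass was determined for every non-static PDE in the class considered. It depends on damping and on the additive structure of the wavenumbers that share a temporal exponent. For waves, a nonlinear estimator and a single reading of elapsed time move the threshold from $\sqrt n$ to $n^{2/3}$, and both are necessary. The exact rate below the threshold remains open only when $\gamma=2$ is attained solely by non-Sidon sets without three-term progressions.

## Appendix A

*Proof of Lemma 1.* By the Vandermonde determinant, $V_K$ has a basis $\pi_0,\dots,\pi_{\nu-1}$ with $\pi_m^{(l)}(0)=\mathbf 1\{l=m\}$ for $l<\nu$. Put $f_{m,u}(y)=u^{-m}\pi_m(uy)$. Since $\pi_m(x)=x^m/m!+O(x^\nu)$ and $\pi_m$ is analytic, this family extends continuously in $C^1[-1,2]$ to $u=0$, with $f_{m,0}(y)=y^m/m!$. Translation invariance of $V_K$ gives

$$P(x+uy)=\sum_{m<\nu}u^mP^{(m)}(x)f_{m,u}(y). \tag{5}$$

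For each $u\in[0,1]$, the $f_{m,u}$ are linearly independent on $[0,1]$. By compactness, their Gram matrices are uniformly invertible. Hence, for $I=[x,x+u]$,

$$|P|_I\asymp\sum_{m<\nu}u^m|P^{(m)}(x)|.$$

Together with (5), this proves (a).

Since $|P|^2$ is a trigonometric polynomial of bounded degree, the set in (b) is a union of boundedly many intervals. By (a), each has length $\lesssim y^{1/(\nu-1)}$.

For (c), the normalized Gram matrices on the grid are Riemann sums. They converge to the continuous Gram matrices as $N\to\infty$, uniformly in $u$. ∎

*Proof of Lemma 2.* Let $G(x,t)=g(S_i+x,T_i+t)$. Applying (5) to each $K_r$ gives

$$G(t/T,t)=\sum_{r,m}T^{-m}e^{rT_i}A_r^{(m)}(S_i)\;e^{rt}f^{(r)}_{m,1/T}(t).$$

As $T\to\infty$, the functions $e^{rt}f^{(r)}_{m,1/T}(t)$ tend to the linearly independent functions $e^{rt}t^m/m!$. For large $T$ and small $h$, their normalized Gram matrix at $t=h,\dots,Lh$ is therefore uniformly invertible. Least squares supplies weights $w_l=O(h)$ that extract any chosen coefficient exactly from the values $G(l/n,lh)$.

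The actual sampling point differs from $(l/n,lh)$ by a vector $d_l$. This vector is independent of $\mathcal F_i$, has mean zero, and satisfies $\mathbb E|d_l|^2\lesssim Lh^2\lesssim h$. Since $\sum|w_l|\lesssim1$, a second-order Taylor expansion bounds the conditional mean of $E$ by $Ch$. The Lipschitz bound on $G$, together with $\sigma^2\sum|w_l|^2\lesssim h$, bounds its conditional second moment by $Ch$. ∎

*Proof of Lemma 3.* For $y\in\mathcal X\cap I$, equation (2) gives

$$Z(y)-e^{j\phi(x)}A(y)=\big(e^{j\phi(y)}-e^{j\phi(x)}\big)A(y)+e^{j\phi(y)}\big(A(S_{ny})-A(y)\big)+E(y).$$

The fit reproduces $V_K$, so we apply Lemma 1(c), with $N\asymp Tu$, to the three terms on the right.

The first contributes $\lesssim|A|_I\operatorname{osc}_I\phi$. The second contributes $\lesssim\max_{i\le n}|S_i-i/n|$, whose second moment is $\lesssim1/n$ by Doob's inequality. In the third, split $E(y)$ into its conditional mean, which is $O(h)$, and a martingale difference. Each linear form in the martingale differences has variance $\lesssim h/(Tu)=1/(nu)$.

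The oscillation of $\phi$ on $I$ is controlled by the partial sums of $O(nu)$ independent centred variables bounded by $|\omega|\mu h$. The inequalities of Doob and Hoeffding give the tenth moment.

Finally,

$$|Z(y)|^2-|A(y)|^2=\big(|A(S_{ny})|^2-|A(y)|^2\big)+2\Re\big(\overline{e^{j\phi(y)}A(S_{ny})}\,E(y)\big)+|E(y)|^2 .$$

The multiplier of $E(y)$ is $\mathcal F_{ny}$-measurable and is $O(\|A\|)$. The preceding argument with $u=\frac12$ therefore bounds the fit of the first two terms by $\|A\|\xi_1$. The fit of the last term is at most a constant times the average of $|E(y)|^2$, whose mean is $O(h)$. Lemma 1(a) extends these bounds to $[0,1]$. ∎

## Appendix B

This appendix proves Lemma 4. We may assume $\tau>0$, $P\ne0$ and $\|P\|\ge\|Q\|$. Put $\varepsilon=\tau/\|P\|$, so that $\tau\le a_0\varepsilon$. Then divide $P$ and $Q$ by $\|P\|$, which does not affect quietness. The claim becomes $\|P-Q\|\lesssim\varepsilon$.

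Suppose it fails. Then there is a sequence of instances, in which $n$, $T$ and the data may vary, with $\|P-Q\|/\varepsilon\to\infty$. In particular $\varepsilon\to0$. We pass to subsequences freely and assume $P\to P_*$ and $Q\to Q_*$. By (F1),

$$\big||P|^2-|Q|^2\big|_{[0,1]}\lesssim\varepsilon\ell^{\nu-1}. \tag{6}$$

Hence $|P_*|=|Q_*|$ and $\|Q\|\to1$.

**Step 1: a common partition.** For large $T_*$ we have $B(2u_0)\ge T^{1/10}/8>\sqrt\nu$. So every shortest window is quiet for both $P$ and $Q$. The maximal windows quiet for both therefore tile $[0,1-u_0]$. Call them *cells*, and put $\theta=\psi-\chi$.

On a cell $I=[x,x+u]$, condition (F2) gives $|Q-e^{j\theta(x)}P|_I\le2\varepsilon B(u)$. Also $\max(|P|_I,|Q|_I)\gtrsim B(u)$. For a longest window this is the first inequality of Lemma 1(a). For any other cell, the parent window fails to be quiet for $P$ or for $Q$, and the third inequality applies. Since $\varepsilon\to0$, we conclude that

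$$|P|_I\asymp B(|I|),\qquad |Q-e^{j\theta(x)}P|_I\lesssim\varepsilon|P|_I,\qquad\operatorname{osc}_I\theta\lesssim\varepsilon. \tag{7}$$

Extend the last cell to the point $1$, keeping $\theta$ constant on the added part. Its length at most doubles, so (7) persists by Lemma 1(a). The cells now tile $[0,1]$. We have $\theta(0)=0$ and, by (F3), $|\theta(1)|\le2+o(1)$.

On the first cell, (7) and Lemma 1(a) give $\|P-Q\|\lesssim\varepsilon u_0^{1-\nu}$. Hence $T\to\infty$, and the cell lengths tend to zero uniformly.

Let $m_*$ be the least value of $|P|_I$ over the cells. Then $\ell^{\nu-1}\lesssim m_*\lesssim1$. Choose $\alpha$ to minimize the norm of $\Delta=e^{-j\alpha}Q-P$, and put $s=\|\Delta\|$. The inner product $\langle\Delta,P\rangle$ is then real. On the first cell, (7) gives $|e^{j\alpha}-1|\lesssim\varepsilon+s/m_*$. Therefore $\|P-Q\|\lesssim\varepsilon+s/m_*$, and

$$\frac s{\varepsilon m_*}\to\infty. \tag{8}$$

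Call the sequence *regular* if $|I|/|P|_I\to0$ uniformly over the cells. Otherwise, pass to a subsequence in which some cell always has $|P|_I\lesssim|I|$.

In the regular case, $|P(y)|=(1+o(1))|P|_I$ throughout each cell, because $P'$ is bounded. Thus (7) gives

$$Q(y)=e^{j\theta(y)}P(y)\,(1+O(\varepsilon))\ne0\qquad(0\le y\le1). \tag{9}$$

Since $|\theta(1)-\theta(0)|\le2+o(1)$, the winding numbers of $P$ and $Q$ about zero are then equal.

**Step 2: $s\to0$.** Let $p_k,q_k$ be the Fourier coefficients of $P_*,Q_*$. As $K$ is Sidon, $|P_*|=|Q_*|$ implies

$$p_k\bar p_l=q_k\bar q_l\quad(k\ne l),\qquad\sum|p_k|^2=\sum|q_k|^2=1 .$$

If at least two $p_k$ are nonzero, the products determine the support and the relative phases. If at least three are nonzero, they also determine the moduli, through $|p_k|^2=|p_kp_l||p_kp_{l'}|/|p_lp_{l'}|$. If exactly two are nonzero, the moduli are determined up to exchange. If only one is nonzero, $Q_*$ is also a single exponential.

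Thus $Q_*$ is a constant multiple of $P_*$, unless $P_*$ has one term, or two terms of unequal modulus. In these remaining cases $P_*$ has no zero, so the sequence is regular and the winding numbers agree. The winding number is the index of the largest coefficient, which removes the ambiguity. Hence $s\to0$ in all cases.

**Step 3: only one degeneracy is possible.** Assume $\Delta/s\to H$, so that $\|H\|=1$ and $\langle H,P_*\rangle$ is real. By (6) and (8),

$$2\Re(\bar P\Delta)+|\Delta|^2=o(s).$$

Hence $\Re(\bar P_*H)\equiv0$. By the Sidon property, the coefficients $h_k$ of $H$ satisfy

$$h_k\bar p_l+p_k\bar h_l=0\quad(k\ne l),\qquad\sum\Re(\bar p_kh_k)=0 .$$

So $h_k=0$ wherever $p_k=0$. On the support of $P_*$ put $c_k=h_k/p_k$. Then $c_k+\bar c_l=0$ for $k\ne l$. The $c_k$ therefore share one imaginary part, which is zero because $\langle H,P_*\rangle$ is real. We are left with

$$c_k=-c_l\quad(k\ne l),\qquad\sum c_k|p_k|^2=0 .$$

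A nonzero solution exists only if the support is a pair $\{k,l\}$ with $|p_k|=|p_l|$. In that case

$$P_*=p_ke^{j2\pi kx}+p_le^{j2\pi lx},\qquad H=\pm\big(p_ke^{j2\pi kx}-p_le^{j2\pi lx}\big).$$

This $P_*$ has zeros. At every zero $x_0$,

$$H(x_0)\ne0,\qquad P_*'(x_0)=j\kappa H(x_0), \tag{10}$$

with the same real constant $\kappa=\pm\pi(k-l)$. In particular, $|P|+|P'|\gtrsim1$ everywhere.

**Step 4: the non-regular case.** Let $I=[x,x+u]$ be a cell with $|P|_I\lesssim u$. These cells accumulate at a zero of $P_*$. By (10), we may assume $|P'|\gtrsim1$ and $|\Delta|\gtrsim s$ on $I$.

Put $z=e^{j(\theta(x)-\alpha)}-1$. By (7) and Lemma 1(a),

$$|\Delta-zP|_I\lesssim\varepsilon u,\qquad|\Delta'-zP'|_I\lesssim\varepsilon .$$

The second bound gives $|z|\lesssim\varepsilon+s$. The first then gives $s\lesssim(\varepsilon+s)u$. Since $u\to0$, we obtain $s\lesssim\varepsilon u$.

Every cell $J$ satisfies $|P|_J\gtrsim|J|$, by Lemma 1(a) and $|P|+|P'|\gtrsim1$. So $|P|_J\gtrsim u$ when $|J|\ge u$. When $|J|<u$, we have $|P|_J\asymp B(|J|)\ge B(u)\asymp|P|_I\gtrsim u$. Hence $m_*\gtrsim u$ and $s\lesssim\varepsilon m_*$, contradicting (8).

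**Step 5: the regular case.** Put $P_v=P+v\Delta$ for $0\le v\le1$. Consider the map $(x,v)\mapsto P_v(x)$ on the cylinder $(\mathbb R/\mathbb Z)\times[0,1]$. At any zero of this map, $x$ is within $o(1)$ of a zero $x_0$ of $P_*$. By (10), the Jacobian there is

$$\Im\big(\overline{P_v'}\,\Delta\big)=s\big(-\kappa|H(x_0)|^2+o(1)\big).$$

All zeros are thus nondegenerate and have the same orientation. Up to sign, their signed count is the difference of the winding numbers of $P$ and $Q$, which is zero. So no $P_v$ vanishes anywhere.

Choose a zero $x_0$ of $P_*$ at which global minimizers of $|P|$ accumulate. Fix a small closed arc around $x_0$ on which $(|P_*|^2)''>0$. On this arc, $|P_v|^2$ has a unique minimizer $x(v)$. It is smooth in $v$ and tends to $x_0$ uniformly. Let $F(v)=|P_v(x(v))|>0$.

At $x(v)$, the plane vectors $P_v$ and $P_v'$ are orthogonal. By (10), this forces

$$P_v/|P_v|=\pm H(x_0)/|H(x_0)|+o(1).$$

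Consequently

$$|F'(v)|=\frac{|\Re(\bar P_v\Delta)|}{|P_v|}\bigg|_{x(v)}\gtrsim s .$$

As $F'$ is continuous, it has constant sign, and $|F(1)-F(0)|\gtrsim s$.

On the other hand, $F(0)$ and $F(1)$ are the minima of $|P|$ and $|Q|$ on the arc, and $F(0)$ is the global minimum of $|P|$. By (9), $|F(1)-F(0)|\lesssim\varepsilon F(0)\le\varepsilon m_*$. This again contradicts (8), and Lemma 4 follows. ∎

## References

[1] S. Salgia and A. Kumar, "On bandlimited spatiotemporal field sampling with location and time unaware mobile sensors," arXiv:1710.09454, 2017.

[2] A. Kumar, "Bandlimited spatial field sampling with mobile sensors in the absence of location information," arXiv:1509.03966, 2015.

[3] S. Salgia and A. Kumar, "Spatial field estimation from samples taken at unknown locations generated by an unknown autoregressive process," arXiv:1710.09451, 2017.

[4] C. Rastogi and A. Kumar, "Mobile sensing of two-dimensional bandlimited fields on random paths," arXiv:1711.04114, 2017.

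[5] M. Pai, "On learning the distribution of a random spatial field in a location-unaware mobile sensing setup," arXiv:2311.02464, 2023.

[6] J. Unnikrishnan and M. Vetterli, "Sampling and reconstruction of spatial fields using mobile sensors," arXiv:1211.0135, 2012.

[7] P. Jaming and V. Komornik, "Moving and oblique observations of beams and plates," arXiv:1903.07804, 2019.

[8] D. S. Weller and V. K. Goyal, "On the estimation of nonrandom signal coefficients from jittered samples," arXiv:1007.5034, 2010.

[9] D. R. Brown III, R. Mudumbai and S. Dasgupta, "Fundamental limits on phase and frequency tracking and estimation in drifting oscillators," *Proc. IEEE ICASSP*, 2012.

[10] G. Elhami, M. Pacholska, B. Béjar Haro, M. Vetterli and A. Scholefield, "Sampling at unknown locations: Uniqueness and reconstruction under constraints," *IEEE Trans. Signal Processing*, 2018.

[11] J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, "Phase retrieval for sparse signals: Uniqueness conditions," arXiv:1308.3058, 2013.

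[12] M. Christ, B. Pineau and M. A. Taylor, "Examples of Hölder-stable phase retrieval," arXiv:2205.00187, 2022.

[13] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," *Annals of Statistics*, vol. 29, 2001.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
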